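\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mc}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Super-Resolution with Arbitrary Analytic Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-the-grid super-resolution recovers a sum of plane waves from a few noisy samples. In radar, acoustics and optics the wavefronts are often curved, and their shapes are unknown. Huang and Kakade asked for an extension of their algorithm to broader classes of nonlinear components.

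Consider a sum of waves $a_j(s)e^{i\phi_j(s)}$ on the $d$-dimensional unit cube, with local frequencies as large as $N$, so that Nyquist sampling takes about $N^d$ measurements. We prove the following.
\begin{itemize}
\item In every fixed dimension, if the phases are unknown polynomials of degree $r$, the signal can be reconstructed with $\poly(r,\log N,1/\epsilon)$ measurements and operations. The $L^2$ error is at most the norm of the noise plus $\epsilon$. The noise is arbitrary and no separation is assumed. Since the cost is polynomial in the \emph{degree}, arbitrary unknown analytic phases cost only $\poly(\log N,1/\epsilon)$.
\item In every dimension, a sum of $k$ well-separated exponentials of complex polynomials can be decomposed stably. The cost is polynomial in $k$, in the number of coefficients, in the dynamic range and in $\log N$.
\end{itemize}
The measurements are random and non-adaptive. The main tool is a stable real version of Sudan's list decoder. It covers all the local frequencies by one algebraic hypersurface, without deciding which frequency belongs to which wave.
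\end{abstract}

\section{Introduction}

In the model of Huang and Kakade \cite{HK}, one evaluates a noisy version of $\sum_j w_je^{i\pi\langle\mu^{(j)},s\rangle}$ at chosen points $s$ of a bounded window. Each source contributes a linear phase. We rescale the window to $\Omega=[0,1]^d$ and allow each source its own nonlinear phase and its own envelope:
\begin{equation}\label{eq:model}
f(s)=\sum_{j=1}^k w_j\,a_j(s)\,e^{i\phi_j(s)},\qquad \wt f(s)=f(s)+z(s).
\end{equation}
A measurement is an evaluation of $\wt f$. The noise $z$ is any measurable function, fixed before the measurement points are drawn.

For $r\ge1$ and $N\ge4$, let $\mc P(r,N)$ be the set of real polynomials of total degree at most $r$ whose first partial derivatives are bounded by $N$ on $\Omega$.

\begin{definition}[Signal class]
The class $\mc S(r,N)$ consists of the sums \eqref{eq:model}, with any $k$, such that $\phi_j\in\mc P(r,N)$, $\sum_j|w_j|\le1$, $|a_j|\le1$, and each $a_j$ has total variation at most $r$ on every axis-parallel segment of $\Omega$.
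\end{definition}

For $r\ge2$ the envelopes may be Gaussians with arbitrary covariances, or indicators of convex sets. The local frequencies $\nabla\phi_j(s)$ may cross or be tangent, and components may cancel one another.

The first question is whether $f$ can be reconstructed from far fewer than $N^d$ measurements. The second is whether its components can be identified. The second question needs a notion of separation, and ours permits crossings.

\begin{definition}[Separation]
The phases are $\Lambda$-separated if, for all $j\ne j'$,
\[
\vol\{s\in\Omega:\|\nabla\phi_j(s)-\nabla\phi_{j'}(s)\|_2<\Lambda\}\le1/\Lambda .
\]
\end{definition}

Point sources at mutual distance at least $\Delta$, observed in a window of side $R$, are $\pi R\Delta$-separated.

\subsection{This work}

The last open problem in \cite{HK} asks for algorithms that handle mixtures of broader classes of nonlinear functions. We give two.

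\begin{theorem}[Informal statement of Theorem \ref{thm:main} and Corollary \ref{cor:analytic}]
Fix $d$. Every $f\in\mc S(r,N)$ can be reconstructed with $L^2$ error at most $\|z\|_2+\epsilon$, using $\poly(r,\log N,1/\epsilon)$ measurements and operations. The same holds for arbitrary phases that are analytic and bounded by $N$ on a fixed complex neighborhood of $\Omega$.
\end{theorem}

Thus a wave field $\sum_j w_ja_je^{iN\psi_j}$ with unknown analytic wavefronts $\psi_j$ is learned at a cost polylogarithmic in its frequency.

\begin{theorem}[Informal statement of Theorem \ref{thm:param}]
Let $f=\sum_{j\le k}e^{P_j}$, where the $P_j$ are complex polynomials of degree $r$ in any number $d$ of variables, and the terms have modulus bounded above and below. Suppose the phases $\Im P_j$ are separated by a large enough polynomial in $k$, $\binom{d+r}{r}$ and $\log N$. Then the $P_j$ can be recovered stably, at a cost polynomial in these three quantities.
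\end{theorem}

For $r=2$ this includes sources that each have their own unknown Gaussian blur, as long as their Fourier transforms stay bounded below on the window.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}\hline
 & phases & dimension & separation & measurements and time\\\hline
\cite{HK} & linear & any & needed & $\poly(k,d)$\\\hline
\cite{CKPS,CCSW} & linear & $1$ & none & $\poly(k,\log N,\log(1/\epsilon))$\\\hline
\cite{DLL} & one polynomial & any & ($k=1$) & the full sampling grid\\\hline
Theorem \ref{thm:main} & any degree $r$ & fixed & none & $\poly(r,\log N,1/\epsilon)$\\\hline
Corollary \ref{cor:analytic} & analytic & fixed & none & $\poly(\log N,1/\epsilon)$\\\hline
Theorem \ref{thm:param} & any degree $r$ & any & needed & $\poly(k,\binom{d+r}{r},\log N)$\\\hline
\end{tabular}
\caption{Rows without separation reconstruct the signal. The other rows recover parameters.}
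\end{table}

\subsection{Comparison to related work}

We know of no earlier algorithm for this model whose cost is polynomial in both the degree and $\log N$. Three points should be kept in mind when reading the table.
\begin{enumerate}
\item Polynomial dependence on $r$ is what removes the need for a parametric model. An analytic phase of size $N$ requires degree about $\log N$. At that degree even a cost of $2^r$ is a power of $N$.
\item Theorem \ref{thm:main} assumes no lower bound on the signal-to-noise ratio, and its noise factor $1$ is optimal.
\item For linear phases the specialized algorithms are better. Our exponents are large, Theorem \ref{thm:main} is polynomial in $1/\epsilon$, and Theorem \ref{thm:param} needs more separation than \cite{HK}. For nonlinear phases some polynomial separation is unavoidable (Proposition \ref{prop:lower}).
\end{enumerate}

\textbf{Sparse Fourier and Prony approaches:} Separated multivariate exponential sums are treated in \cite{HK,JLS,KKLZ}. Chen, Kane, Price and Song \cite{CKPS} showed that a univariate sum can be reconstructed with no frequency gap; see \cite{CCSW} for recent improvements. Generalized Prony methods cover some nonlinear families that share a known phase function, such as shifted Gaussians of a common width \cite{KP}.

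\textbf{Differencing approaches:} The map $f\mapsto f(\cdot+h)\overline f$ lowers the degree of a phase. It underlies polynomial-phase estimators \cite{BSG,DLL}, and also the quadratic and cubic Goldreich--Levin algorithms over finite fields \cite{TW,KLT}; see \cite{ADGG} for a polynomial-time quadratic algorithm. Each use of this map squares the number of terms, so it is suited to small degrees.

\textbf{Time-frequency approaches:} Chirplet path pursuit \cite{CCH} and synchrosqueezing \cite{DLW,CW} handle nonparametric phases, but they work from a densely sampled signal. Lengthening a coherent window in stages, as we do, is familiar from hierarchical searches for gravitational waves \cite{BC}.

\textbf{List decoding approaches:} The idea of passing an algebraic curve through unlabeled data is due to Ar, Lipton, Rubinfeld and Sudan \cite{ALRS} and to Sudan \cite{Sudan}. Their data are exact. Arora and Khot \cite{AK} studied perturbed real data, and showed that superpolynomially many mutually distant polynomials may fit. Lemma \ref{lem:fit} avoids this obstruction by covering the fitting polynomials piecewise instead of listing them.

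\subsection{Notation}

We write $\langle f,g\rangle=\int_\Omega f\bar g$, and $\avg_J$ for the mean over $J$. Norms of functions are taken over $\Omega$. Coordinates are indexed by $\alpha\in[d]$. The letter $C$ denotes absolute constants, and $C_d$ denotes constants that depend only on $d$.

We count arithmetic operations and comparisons on real numbers. Exponentials, logarithms and the roots of a univariate polynomial are treated as primitives, as eigendecompositions are in \cite{HK}.

A polynomial $p$ is \emph{$\kappa$-flat at $(s,\rho)$} if $|p(s+x)-p(s)|\le\kappa|p(s)|$ for all $x\in\C^d$ with $\|x\|_\infty\le\rho$.

\section{Warm-up}

This section is informal, and takes $d=1$.

\subsection{One wave: doubling the window}

Suppose that we know a polynomial $q$ with $|\phi'-q|\le K/h$. Initially $q=0$ and $h=1/N$ will do. The polynomial $\phi'-q$ is nearly constant on most windows of length $h$, provided that $h$ is small compared with an inverse polynomial in $K$ and the degree. After multiplication by $e^{-i\int q}$, the wave therefore looks like a pure tone on such a window. Testing $O(K)$ frequencies finds $\phi'$ there to accuracy $O(1/h)$.

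Suppose that a fit to a few such readings gives a new $q$ with error $K/(2h)$. Then we can double $h$ and repeat. After about $\log N$ rounds the windows are so long that we can afford to visit all of them.

\subsection{Many waves: a Prony polynomial that depends on position}

With many waves and noise, each window yields an unlabeled list of frequencies. Some entries are spurious, and some true ones are missing. Guessing the labels of $r$ readings would take time exponential in $r$.

Prony's method avoids labels by finding the polynomial $\prod_j(\omega-\mu^{(j)})$. Its analogue here is a polynomial $F(s,\omega)$ that vanishes at all the readings. With exact data, $\omega-\phi'(s)$ would divide $F$. A perturbation destroys this factorization, but a weaker property survives. The statement that $F(s,\cdot)$ has a root near $\phi'(s)$ is captured by a single polynomial inequality in $s$, whose degree is much smaller than the number of windows. Such an inequality generalizes from random windows to most other windows.

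The branches of $F=0$ can therefore serve as the next polynomials $q$. The degree of $F$ is the same in every round, so the complexity does not accumulate.

\section{Main Results}

\subsection{The algorithm}\label{sec:alg}

The main subroutine, \textsc{Track}, receives a function $y$ with $|y|\le1$, an accuracy $\theta\in(0,\frac12)$ and a failure probability $\delta_0\in(0,\frac12)$. Its parameters are chosen in the following order:
\begin{gather*}
T_0=\lceil\log_2N\rceil,\quad \beta=\frac{\theta^2}{512d},\quad A=\frac{256}{\theta^2},\quad \ell=\Big\lceil\frac{32}{\theta^2}\Big\rceil,\quad\gamma=\frac{\theta^2}{4dT_0},\\
L=\Big\lceil \frac{C_d\,\ell}{\gamma}\log\frac{T_0}{\gamma\delta_0}\Big\rceil,\quad n=\Big\lfloor\frac{L(rL+1)^d}{\ell}\Big\rfloor,\quad K=8L(A+1)+2,\quad\kappa=\frac{\beta}{2K}.
\end{gather*}
Let $B\ge r$ be the least integer with $8^B\ge100^{L+1}(K+1)N$. Let $\eta$, and then $h_*\le\eta$, be the largest powers of $\frac12$ such that
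\begin{equation}\label{eq:scales}
40d^2(L+2)(2drL^2+1)^{d+2}\,\eta\le\gamma,\qquad
12d^3(L+2)^2(B+1)^{d+2}\,\eta^{-d}h_*\le\kappa\gamma .
\end{equation}
Put $h_0=\min(h_*,2^{-T_0})$ and $h_t=2^th_0$, and define $T\le T_0$ by $h_T=h_*$. For fixed $d$, the numbers $L,n,K,B,1/\eta,1/h_*$ are polynomial in $r$, $\log N$, $1/\theta$ and $\log(1/\delta_0)$.

A \emph{cell} is a dyadic cube of side $\eta$. For each cell $I$ and each coordinate $\alpha$, the algorithm keeps a list $\mc Q_\alpha(I)$ of at most $L+1$ real polynomials of degree at most $B$.

A \emph{window} at level $t$ is a dyadic cube $J$ of side $h_t$. Let $c_J$ be its center and $I$ the cell containing it. A \emph{candidate} on $J$ is a vector field $v$ with
\[
v_\alpha=q_\alpha+m_\alpha\beta/h_t,\qquad q_\alpha\in\mc Q_\alpha(I),\quad m_\alpha\in\mathbb Z,\quad|m_\alpha|\beta\le2K .
\]
Its phase and its correlation are
\[
Q_v(s)=\int_0^1\sum_\alpha v_\alpha\big(c_J+\tau(s-c_J)\big)\,(s-c_J)_\alpha\,d\tau,
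\qquad \avg_J\big(ye^{-iQ_v}\big).
\]
To \emph{scan} $J$ is to estimate all these correlations from fresh uniform points of $J$. The numbers of scanned windows and of candidates are polynomial. By Hoeffding's inequality, polynomially many points make every estimate in a run accurate to $\theta/4$, with probability at least $1-\delta_0/2$.

\paragraph{Algorithm 1: \textsc{Reconstruct}.}
\begin{enumerate}
\item Put $y=\wt f/\max(1,|\wt f|)$, $\theta=\epsilon^2/29$, $m=\lceil\theta^{-2}\rceil$ and $f_0=0$.
\item For $l=0,\dots,m-1$, run \textsc{Track} on $(y-f_l)/2$. On each window of level $T$, take the candidate $v$ whose estimate $\wh c$ has the largest modulus, and set $g_l=e^{i(Q_v+\arg\wh c)}$ there. Put $f_{l+1}=(1-\theta)f_l+\theta g_l$.
\item Output $\wh f=\frac1m\sum_{l<m}f_l$.
\end{enumerate}

\paragraph{Algorithm 2: \textsc{Track}.} Start with every list equal to $\{0\}$. For $t=0,\dots,T-1$:
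\begin{enumerate}
\item \textbf{Take measurements.} Draw $s_1,\dots,s_n$ uniformly from $\Omega$, and scan the windows of level $t$ that contain them.
\item \textbf{Read off frequencies.} At $s_l$, consider the candidates whose estimates have modulus at least $\theta/2$. Select a maximal subfamily whose vectors $v(s_l)$ are pairwise at $\ell_\infty$ distance at least $A/h_t$. Record these vectors if there are at most $\ell$ of them, and record nothing otherwise.
\item \textbf{Fit.} For each $\alpha$, replace the lists $\mc Q_\alpha(\cdot)$ by the output of \textsc{Fit} on the $\alpha$-th coordinates of the recorded vectors.
\end{enumerate}
Finally, scan every window of level $T$.

\paragraph{Algorithm 3: \textsc{Fit}.} The input consists of at most $\ell$ real numbers $\omega$ at each $s_l$.
\begin{enumerate}
\item Find a nonzero real polynomial $F(s,\omega)$ that vanishes at all the input pairs, has degree at most $rL$ in each coordinate of $s$, and has the least possible degree in $\omega$. That degree is at most $L$, because $n\ell<(L+1)(rL+1)^d$.
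\item For each cell, take each simple complex root of $F(c,\cdot)$ at its center $c$. Compute the Taylor polynomial of degree $B$ of the branch of $F=0$ through that root. Output the real parts of these polynomials, together with $0$.
\end{enumerate}

None of the measurement locations depends on the data.

\subsection{Guarantees}

\begin{theorem}[Reconstruction]\label{thm:main}
Let $\epsilon,\delta\in(0,\frac12)$, and let $\wt f$ be any measurable function. Algorithm 1 uses at most $(r\log(N/\delta)/\epsilon)^{C_d}$ non-adaptive measurements and operations. With probability at least $1-\delta$,
\[
\|\wh f-f\|_2^2\le\|\wt f-f\|_2^2+\epsilon^2\qquad\text{for every }f\in\mc S(r,N).
\]
\end{theorem}

The coefficient of $\|\wt f-f\|_2^2$ cannot be lowered: take $\wt f=0$ and $f=\pm1$.

\begin{proof}
Let $\Pi$ denote averaging over the windows of level $T$. Consider one call of \textsc{Track}, with input $u$, and let $g$ be the function formed from it. Fix $P\in\mc P(r,N)$ and put $b_J=|\avg_J(ue^{-iP})|$.

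Assume the conclusion of Lemma \ref{lem:track}. On every window, $\Re\avg_J(u\bar g)\ge|\wh c|-\theta/4$. If $J$ has a candidate locked to $P$, in the sense of Section \ref{sec:lemmas}, then $|\wh c|\ge b_J-\theta/2$. The other windows have $b_J<2\theta$, apart from a set of volume at most $\theta$. Summing over the windows gives
\[
\Re\langle u,g\rangle\ge\|\Pi(ue^{-iP})\|_1-4\theta .
\]

Modulo constants, $\mc P(r,N)$ has a $\theta$-net in the supremum norm of size at most $(3dN/\theta)^{(r+1)^d}$. Take $\delta_0$ to be $\delta/m$ divided by this size; the cost is then as stated. With probability at least $1-\delta$, the last inequality holds in every call and for every $P$, with $5\theta$ in place of $4\theta$.

Averaging in one coordinate at a time shows that $\|a_j-\Pi a_j\|_1\le drh_*\le\theta$. Hence
\[
|\langle u,a_je^{i\phi_j}\rangle|\le\|\Pi(ue^{-i\phi_j})\|_1+\theta\le\Re\langle u,g\rangle+6\theta .
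\]
Put $\Gamma_l=\Re\langle y-f_l,g_l-f_l\rangle$. Since $\sum_j|w_j|\le1$, every $f\in\mc S(r,N)$ satisfies
\begin{equation}\label{eq:fw}
\|f-f_l\|_2^2+\|y-f_l\|_2^2-\|y-f\|_2^2=2\Re\langle y-f_l,f-f_l\rangle\le2\Gamma_l+24\theta .
\end{equation}

The rest is the Frank--Wolfe argument \cite{FW}. We have $|f_l|\le1$ and
\[
\|y-f_{l+1}\|_2^2\le\|y-f_l\|_2^2-2\theta\Gamma_l+4\theta^2 .
\]
So the mean of the $\Gamma_l$ is at most $1/(2\theta m)+2\theta\le\frac52\theta$. Averaging \eqref{eq:fw} and using convexity gives $\|f-\wh f\|_2^2\le\|y-f\|_2^2+29\theta$. Finally $|y-f|\le|\wt f-f|$, because $|f|\le1$ and $y$ is the projection of $\wt f$ onto the unit disc.
\end{proof}

\begin{corollary}[Nonparametric phases]\label{cor:analytic}
Keep the assumptions on $w_j$ and $a_j$. In each case below, an estimate with $\|\wh f-f\|_2\le\|z\|_2+3\epsilon$ can be computed with probability at least $1-\delta$.
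\begin{enumerate}
\item[(a)] Each real phase $\phi_j$ extends holomorphically, with $|\phi_j|\le N$, to the points of $\C^d$ within $\ell_\infty$ distance $\rho$ of $\Omega$, where $1/\rho$ is an integer. The cost is $\rho^{-d}(r\log(N/\rho\delta)/\epsilon)^{C_d}$.
\item[(b)] The derivatives of each $\phi_j$ of orders $1$ to $p$ are bounded by $N$, where $p$ is fixed. The cost is $N^{d/p}\,\poly(r,\log(N/\delta),1/\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), divide $\Omega$ into cubes of side $\rho$. By Cauchy's estimates, the Taylor polynomial of degree $r'=\lceil\log_2(N/\epsilon)\rceil$ at the center of a cube is within $N2^{-r'}\le\epsilon$ of $\phi_j$ on that cube. After rescaling it lies in $\mc P(r',4r'^2N)$, by Lemma \ref{aux:markov}. In case (b), use cubes of side about $(\epsilon/N)^{1/p}/d$ and Taylor polynomials of degree $p-1$.

Replacing the phases changes $f$ by at most $\epsilon$ pointwise. Apply Theorem \ref{thm:main} on each cube, dividing $\delta$ among the cubes, and add the squared errors.
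\end{proof}

The exponent $d/p$ is optimal for small constant $\epsilon$. A single phase can carry a constant multiple of $N^{d/p}$ disjoint bumps of height one, each present or absent independently. An algorithm that samples fewer than half of their supports has constant expected squared error.

We next recover the components themselves. The dimension is now arbitrary.

\begin{theorem}[Stable recovery]\label{thm:param}
There is an absolute constant $C$ with the following property. Let $f=\sum_{j=1}^ke^{P_j}$, where the $P_j$ are complex polynomials of total degree at most $r$ with
\[
w\le|e^{P_j}|\le1\ \text{ on }\Omega,\qquad\phi_j:=\Im P_j\in\mc P(r,N).
\]
Put $D=\binom{d+r}{r}$ and $M=kD\log(N)/w$. Suppose that the phases are $\Lambda$-separated with $\Lambda\ge M^C$, and that $|z|\le\epsilon_z\le M^{-C}$.

Then $M^C$ non-adaptive measurements suffice for the following, with probability at least $0.9$. Given any $\xi\in(0,\frac12)$, one computes in $M^C\log(1/\xi)$ operations polynomials $\wh P_j$ such that, up to a permutation and additive constants in $2\pi i\mathbb Z$,
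\[
\max_j\|\wh P_j-P_j\|_\infty\le\frac{8D^{3/2}}{w}\,\epsilon_z+\xi .
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:oracle} runs the univariate \textsc{Track} on random segments, and obtains unlabeled directional derivatives of the phases. Lemma \ref{lem:label} labels them, and determines each $\nabla\phi_j$ up to an error polynomial in $M$. Lemma \ref{lem:refine} turns this into the stated bound. The last two lemmas fail with probability at most $0.03$ and $0.04$ respectively.
\end{proof}

For linear phases, \cite{HK} needs only a separation that is logarithmic in $k$. This already fails for $d=1$ and $r=2$.

\begin{proposition}[Polynomial separation is necessary]\label{prop:lower}
Let $\Lambda,m\ge1$ be integers. There are $k\le20m^2\Lambda$ phases of degree at most $2$ on $[0,1]$ that are $\Lambda$-separated, and two weight vectors in $[\frac14,\frac34]^k$ at $\ell_\infty$ distance at least $1/(4k)$, whose signals differ by at most $3^{-m}$ everywhere.
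\end{proposition}

Taking $m=\lceil\log^2\Lambda\rceil$ gives superpolynomial noise amplification at separation $k^{1-o(1)}$.

\begin{proof}
We take a power of a localized kernel, as Moitra \cite{Moitra} does for linear phases. With $x=\Lambda s$, let
\[
g(s)=\Big(\frac1{10\Lambda}\sum_{a=0}^{10\Lambda-1}e^{2\pi iax}\Big)^m\Big(\frac{1-e^{2\pi ix^2}}2\Big)^m=\sum_{a,b}c_{ab}\,e^{2\pi i(a\Lambda s+b\Lambda^2s^2)} .
\]
Let $\varrho$ be the distance from $x$ to the nearest integer. The first parenthesis has modulus at most $1/(20\Lambda\varrho)$, and the second at most $2\pi\Lambda\varrho$. So $|g|\le3^{-m}$. There are $k\le20m^2\Lambda$ terms, with real coefficients and $\sum|c_{ab}|=1$.

The derivative of a difference of two phases is either a constant of modulus at least $2\pi\Lambda$, or linear with slope of modulus at least $4\pi\Lambda^2$. The phases are therefore $\Lambda$-separated. Use the weights $\frac12$ and $\frac12+c_{ab}/4$.
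\end{proof}

\subsection{Key Lemmas}\label{sec:lemmas}

\textbf{Stability of curve fitting:} We first show that any polynomial, whatever its size, is nearly constant in relative terms around most points.

\begin{lemma}\label{lem:flat}
Let $p$ have degree at most $b$, and let $0<\kappa\le1$. The set of $s\in\Omega$ such that $p$ is not $\kappa$-flat at $(s,\rho)$ has volume at most $4d^2(b+1)^{d+2}\rho/\kappa$.
\end{lemma}

\begin{proof}
Put $\lambda=\kappa/(2d\rho)$. A nonzero univariate $q$ of degree at most $b$ satisfies $|q'|\le\lambda|q|$ at all points farther than $b/\lambda$ from its roots. The exceptional set has length at most $2b^2/\lambda$. Apply this on axis-parallel lines to $p$ and to all its partial derivatives, which number at most $(b+1)^d$.

Outside a set of volume $2d(b+1)^{d+2}/\lambda$, every derivative of order $m$ is then at most $\lambda^m|p(s)|$ in modulus. Taylor's formula gives $|p(s+x)-p(s)|\le(e^{\kappa/2}-1)|p(s)|\le\kappa|p(s)|$.
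\end{proof}

\begin{lemma}[Main technical lemma]\label{lem:fit}
Fix a measurable set $W\subseteq\Omega$, a real polynomial $p$ of degree at most $r$ with $\|p\|_\infty\le N$, and $\rho>0$ with $4L\rho\le KN$. With probability at least $1-\delta_0/(2dT_0)$ over $s_1,\dots,s_n$, the following holds for every input to \textsc{Fit}.

Suppose that at each $s_l\in W$ some input number is within $\rho$ of $p(s_l)$. Then for all $s\in W$ outside a set of volume $2\gamma$, the output list of the cell containing $s$ has a member $q$ with
\[
|q(s)-p(s)|\le4L\rho+1 .
\]
\end{lemma}

\begin{proof}
1. \emph{An inequality that detects roots.} Expand $F(s,p(s)+x)=\sum_{m=0}^Lb_m(s)x^m$, and define
\[
H(s)=\sum_{m\ge1}(2\rho)^{2m}b_m(s)^2-b_0(s)^2 .
\]
Suppose that $F(s,\cdot)$ vanishes at a point within $\rho$ of $p(s)$. Then $|b_0|\le\sum_{m\ge1}|b_m|\rho^m$. The Cauchy--Schwarz inequality and $\sum_{m\ge1}4^{-m}<1$ give $H(s)\ge0$.

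Conversely, suppose that $F(s,\cdot)$ is not identically zero and has no complex root within $4L\rho$ of $p(s)$. Then $b_0\ne0$, and factoring gives
\[
|b_m/b_0|\le\binom Lm(4L\rho)^{-m}\le(4\rho)^{-m}.
\]
So $H(s)\le-\frac23b_0^2<0$.

2. \emph{Generalization.} By hypothesis, $H\ge0$ at every sample point in $W$. Whatever the input was, $H$ has degree at most $4rL$ in each variable. It thus lies in a fixed space of dimension at most $4^d(rL+1)^d$. By the choice of $L$ and $n$, Lemma \ref{aux:net} applies, and $H\ge0$ on $W$ outside a set of volume $\gamma$.

Hence, at almost every remaining point, $F(s,\cdot)$ is nonzero and has a root $\omega_0$ with $|\omega_0-p(s)|\le4L\rho$. In particular $|\omega_0|\le R_0:=(K+1)N$. If $F$ does not depend on $\omega$, this forces $\vol W\le\gamma$ and we are done.

3. \emph{Branches.} Write $F=\sum_mF_m(s)\omega^m$, and let $Z(s)$ be the resultant of $F$ and $\partial_\omega F$ with respect to $\omega$. Its degree is at most $2drL^2$. It is not identically zero. Otherwise $F$ would have a repeated factor involving $\omega$, and removing one copy would contradict minimality.

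By Lemma \ref{lem:flat} and \eqref{eq:scales}, outside a further set of volume $\gamma$ we have $Z(s)\ne0$, and $Z$ and all the $F_m$ are $\frac12$-flat at $(s,5\eta)$. Fix such an $s$. Then $Z$ has no zero on the polydisc $U$ of radius $5\eta$ about $s$. So $\omega_0$ continues to a holomorphic branch $\omega(\cdot)$ of simple roots on $U$.

4. \emph{Size of the branch.} The function $x\mapsto\max_m(\log|F_m(s)|+mx)$ has at most $L$ corners. Hence, for one of the $L+1$ intervals $[100^aR_0,100^{a+1}R_0]$ with $0\le a\le L$, the same index $m_*$ maximizes $|F_m(s)|R^m$ throughout the interval. Let $R$ be its geometric midpoint. Then
\[
|F_m(s)|R^m\le10^{-|m-m_*|}\,|F_{m_*}(s)|R^{m_*}\quad\text{for all }m.
\]
The other terms therefore sum to at most $\frac29$ of the dominant term at $s$. By flatness they sum to at most $\frac23$ of it anywhere on $U$. So the branch never meets the circle $|\omega|=R$, and $|\omega(\cdot)|<R\le100^{L+1}R_0$ on $U$.

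Let $c$ be the center of the cell containing $s$. The function $\zeta\mapsto\omega(c+\zeta(s-c))$ is holomorphic and bounded by $R$ for $|\zeta|\le8$. The Taylor polynomial computed by \textsc{Fit} therefore has error at most $R8^{-B}\le1$ at $s$. Taking its real part does not increase its distance from $p(s)$.
\end{proof}

\textbf{Tracking a phase:} Fix $P\in\mc P(r,N)$, a level $t$, and a point $s$ in a window $J$ inside a cell $I$. We use three terms.
\begin{itemize}
\item The point $s$ is \emph{tracked} if, for each $\alpha$, some $q\in\mc Q_\alpha(I)$ has $|\partial_\alpha P(s)-q(s)|\le K/h_t$.
\item The point $s$ is \emph{regular} if, for all $\alpha$ and all $q,q'\in\mc Q_\alpha(I)$, the polynomials $\partial_\alpha P-q$ and $q-q'$ are $\kappa$-flat at $(s,3h_t)$. By Lemma \ref{lem:flat} and \eqref{eq:scales}, the irregular points of $\Omega$ have volume at most $\gamma$.
\item A candidate $v$ is \emph{locked} to $P$ if $|\partial_\alpha P-v_\alpha|\le\beta/h_t$ on $J$ for all $\alpha$. In that case $|P-P(c_J)-Q_v|\le d\beta\le\theta/4$ on $J$.
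\end{itemize}

The bound $\ell$ in the next lemma does not depend on $L$ or $K$. This is why the lists do not grow from level to level.

\begin{lemma}\label{lem:local}
Let $s$ be regular.
\begin{enumerate}
\item[(a)] If $s$ is tracked, then $J$ has a candidate locked to $P$.
\item[(b)] If the estimates are accurate, then at most $\ell$ candidates are selected at $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h=h_t$.

(a) Take $q_\alpha$ from the definition of a tracked point. By flatness, $\partial_\alpha P-q_\alpha$ differs on $J$ from its value at $s$ by at most $\kappa K/h=\beta/(2h)$. Round that value to the nearest multiple of $\beta/h$.

(b) Let $v,v'$ be selected, and put $\lambda=\|v(s)-v'(s)\|_\infty\ge A/h$. Their list polynomials satisfy
\[
|q_\alpha(s)-q'_\alpha(s)|\le\lambda+4K/h\le5K\lambda .
\]
By flatness, each coordinate of $v-v'$ stays within $5K\kappa\lambda=\frac52\beta\lambda$ of its value at $s$, on the polydisc of radius $2h$ about $c_J$. On this polydisc, $\psi=Q_v-Q_{v'}$ thus differs by at most $5d\beta\lambda h$ from an affine function with gradient $v(s)-v'(s)$.

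Let $\alpha$ be a coordinate that attains $\lambda$. Cauchy's estimate shows that $\partial_\alpha\psi$ is within $5d\beta\lambda$ of $\pm\lambda$ on $J$. A shift by $\pi/\lambda$ in direction $\alpha$ therefore changes $\psi$ by $\pm\pi$, up to an error $5\pi d\beta$. Adding the integral to its shifted copy gives
\[
|\avg_Je^{i\psi}|\le\tfrac52\pi d\beta+\frac{\pi}{\lambda h}\le8d\beta+\frac\pi A\le\frac{\theta^2}{32}.
\]

Suppose that $m$ candidates are selected. Each has true correlation at least $\theta/4$ in modulus. Pair $y$ with the sum of their exponentials, each rotated so that its correlation is positive. The Cauchy--Schwarz inequality gives $(m\theta/4)^2\le m+m^2\theta^2/32$. So $m\le32/\theta^2$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
Fix $y$ with $|y|\le1$ and $P\in\mc P(r,N)$. With probability at least $1-\delta_0$, all estimates are accurate to $\theta/4$ and the following holds. The windows $J$ of level $T$ that satisfy $|\avg_J(ye^{-iP})|\ge2\theta$ and have no candidate locked to $P$ have total volume at most $\theta$.
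\end{lemma}

\begin{proof}
Call $s$ \emph{persistent} if $|\avg_J(ye^{-iP})|\ge\theta$ for the window $J\ni s$ at every level $0,\dots,T$. At level $0$ every point is tracked, since $N\le1/h_0$.

For $t<T$, let $W_t$ be the set of persistent points that are tracked and regular at level $t$. This set is determined before the samples of level $t$ are drawn. Suppose that the estimates are accurate and that $s_l\in W_t$. By Lemma \ref{lem:local}(a) its window has a locked candidate, whose estimate has modulus at least $\theta-\theta/4-\theta/4=\theta/2$. By maximality and Lemma \ref{lem:local}(b), some recorded vector is within $\rho=(A+1)/h_t$ of $\nabla P(s_l)$ in every coordinate.

Since $T\ge1$ here, we have $h_t\ge1/(2N)$, and so $4L\rho\le KN$. Apply Lemma \ref{lem:fit} to $W_t$ and to each $p=\partial_\alpha P$. As
\[
4L\rho+1\le K/(2h_t)=K/h_{t+1},
\]
all of $W_t$ except a set of volume $2d\gamma$ is tracked at level $t+1$. The failure probabilities sum to at most $\delta_0$. The persistent points that are not both tracked and regular at level $T$ have volume at most $((2d+1)T+1)\gamma\le\theta^2$.

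Now let $J$ be a window of level $T$ with $|\avg_J(ye^{-iP})|\ge2\theta$. Its non-persistent points form a disjoint union of dyadic cubes, on each of which the mean of $ye^{-iP}$ has modulus less than $\theta$. Since $|y|\le1$, at least a fraction $\theta$ of $J$ is persistent. If $J$ has no locked candidate, then none of these points is both tracked and regular. Such windows have total volume at most $\theta^2/\theta$.
\end{proof}

\textbf{Identifying the components:} For the rest of this section we are in the setting of Theorem \ref{thm:param}. Here ``polynomial'' means at most $M^{O(1)}$, with an absolute exponent. Each parameter is chosen in terms of earlier ones, and $\Lambda$ and $\epsilon_z$ are constrained last.

Let $X=\Omega\times[-1,1]^d$, with the uniform probability measure. For $x=(s,u)\in X$ put $G_j(x)=\partial_u\phi_j(s)=\langle\nabla\phi_j(s),u\rangle$.

\begin{lemma}[Cross terms]\label{lem:cross}
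Let $j\ne j'$. Then $\Pr_x\big(|G_j(x)-G_{j'}(x)|<\sqrt\Lambda\big)\le2\sqrt{d/\Lambda}$.

Moreover, let $u$ be uniform, let $s\in\R^d$ have conditional density at most $1$ given $u$, and let $0<\sigma\le1$. Then
\[
\mathbb E\,\sup_b\Big|\int_0^1b(\tau)\,\big(1_\Omega\,e^{i(\phi_j-\phi_{j'})}\big)(s+\tau\sigma u)\,d\tau\Big|\le\frac{C(d+r+V)}{\sigma\sqrt\Lambda},
\]
where the supremum is over functions $b$ with $|b|\le1$ and total variation at most $V$.
\end{lemma}

\begin{proof}
Outside a set of volume $1/\Lambda$, some coordinate of $\nabla(\phi_j-\phi_{j'})(s)$ has modulus at least $\Lambda/\sqrt d$. Conditioning on the other coordinates of $u$ proves the first claim. For the second, apply Lemma \ref{aux:vdc} with $\lambda=\sigma\sqrt\Lambda$ on the part of the segment inside $\Omega$. The first claim bounds the expected length of the exceptional set.
\end{proof}

By Markov's inequality for random variables, a polynomially large $\Lambda$ makes any polynomial number of such integrals inverse-polynomially small, with high probability. Note also that $e^{\Re P_j}$ has variation at most $r$ on any segment of $\Omega$.

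\begin{lemma}[Unlabeled frequencies]\label{lem:oracle}
For every inverse polynomial $\zeta$, there are a polynomial $E$ and a procedure of polynomial cost with the following property. Given a uniform $x\in X$, it returns with probability at least $1-\zeta$ a finite set at Hausdorff distance at most $E$ from $\{G_1(x),\dots,G_k(x)\}$.
\end{lemma}

\begin{proof}
\emph{The procedure.} Put $\sigma=\zeta/(10d)$. Draw $\tau_0$ uniformly from $[0,1]$, and set $s_0=s-\tau_0\sigma u$. Run the univariate \textsc{Track} on
\[
y(\tau)=\wt f(s_0+\tau\sigma u)/(2k),\qquad\text{with }\theta=\delta_0=\zeta w/(100k).
\]
Let $J$ be the final window containing $\tau_0$. Let $J'\subseteq J$ be the dyadic interval of length $h'$ containing $\tau_0$, where $h'$ is chosen below. For each candidate $v$ on $J$, estimate $\avg_{J'}(ye^{-iQ_v})$ to within $w/(100k)$, with total failure probability $\zeta/10$. Return $v(\tau_0)/\sigma$ whenever the estimate has modulus at least $w/(4k)$.

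\emph{Reduction.} At a cost of $d\sigma$ in total variation, we may assume that $s_0$ is uniform on $\Omega$ and independent of $(u,\tau_0)$. The segment leaves $\Omega$ with probability at most $d\sigma$, and we count this as a failure. The restricted phases $\psi_j(\tau)=\phi_j(s_0+\tau\sigma u)$ lie in the univariate class $\mc P(r,N)$, and $\psi_j'(\tau_0)=\sigma G_j(x)$.

\emph{Every frequency is found.} By Lemma \ref{lem:cross}, with probability at least $1-\zeta/10$ the mean of $ye^{-i\psi_j}$ has modulus at least $0.45w/k$, on both $J$ and $J'$ and for all $j$. The point $\tau_0$ is independent of the run of \textsc{Track}. So Lemma \ref{lem:track} shows that $J$ has a candidate locked to each $\psi_j$, except with further probability $k(\theta+\delta_0)\le\zeta/10$. This candidate is accepted, and $|v(\tau_0)-\psi_j'(\tau_0)|\le1/h_*$.

\emph{Nothing spurious is found.} Over all final windows there are polynomially many polynomials $\psi_j'-v$, and they do not depend on $\tau_0$. By Lemma \ref{lem:flat}, for an inverse polynomial $h'$ they are all $\frac12$-flat at $(\tau_0,h')$ with probability at least $1-\zeta/10$. Suppose that $|\psi_j'(\tau_0)-v(\tau_0)|>E_0$ for every $j$. Then $|\psi_j'-v|>E_0/2$ on $J'$, and Lemma \ref{aux:vdc} gives
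\[
|\avg_{J'}(ye^{-iQ_v})|\le\frac{CB}{E_0h'}+\epsilon_z\le\frac{w}{8k}
\]
for a polynomial $E_0\ge1/h_*$. So $v$ is rejected. Take $E=E_0/\sigma$.
\end{proof}

\begin{lemma}[Labeling]\label{lem:label}
At polynomial cost and with probability at least $0.97$, one can compute real polynomials $\wh\phi_j$ of degree at most $r$ such that, up to a permutation, $\sup_X|\partial_u(\phi_j-\wh\phi_j)|$ is polynomial.
\end{lemma}

\begin{proof}
Draw uniform points $x_0,\dots,x_{n_0}\in X$, with $n_0$ as Lemma \ref{aux:sample} requires for directional derivatives. Join $x_0$ to each $x_l$ by changing one coordinate at a time. Each corner of these paths is uniform on $X$. Each step lies on an axis-parallel chord of $X$, on which the $G_j$ are polynomials of degree at most $r$.

Put $m_0=4r^2$ and $n_1=3k^2rm_0$. On each chord, call Lemma \ref{lem:oracle} at a randomly shifted grid of $n_1$ equally spaced nodes. Each node has density at most $n_1$ relative to the uniform measure. So an inverse polynomial $\zeta$ makes all the calls succeed with probability $0.99$.

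Put $E'=2\sqrt{n_1}E$. By Lemma \ref{lem:cross}, with probability $0.99$ the values $G_j$ are more than $10E'$ apart at all nodes and corners. Keeping one number from each cluster, we obtain $k$ readings at each node. Each is within $E$ of a different $G_j$.

\emph{One chord.} Divide the nodes into $3k^2r$ blocks of $m_0$ consecutive nodes. For every block and every rank in $[k]$, start a run by assigning to each node of the block its reading of that rank. Extend the assignment one adjacent node at a time. To do so, fit a polynomial of degree $r$ by least squares to the nearest $m_0$ assigned readings, and choose the reading closest to its prediction. At the end, fit a polynomial $p$ of degree $r$ to all the assigned readings. Accept $p$ if every residual is at most $\sqrt{n_1}E$.

The differences $G_j-G_{j'}$ have at most $k^2r$ zeros in total, so on some block their order does not change. A run that starts there begins with the readings of a single $G_j$. Each local fit is then within $\sqrt{m_0}E$ of $G_j$ at its nodes. By Lemma \ref{aux:markov} it is within $E'$ of $G_j$ at the next node, so the correct reading is chosen. Thus every $G_j$ yields an accepted polynomial.

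Conversely, an accepted $p$ is within $E'$ of some $G_j$ at each node. The nonzero polynomials among the $p-G_j\pm E'$ have at most $2kr$ zeros in total. So on some block $|p-G_j|\le E'$ for a single $j$. By Lemma \ref{aux:markov}, $|p-G_j|\le2E'$ at an adjacent node. The gaps then force the same $j$ there, with error at most $E'$. By induction this holds at all nodes, and so $|p-G_j|\le2E'$ on the whole chord.

\emph{Joining the chords.} At a corner, approximations to the same $G_j$ are within $4E'$ of each other, and approximations to different ones are more than $6E'$ apart. We can therefore carry the labels from $x_0$ to every $x_l$, and we know each $G_j(x_l)$ to within $2E'$. Fit $\partial_u\wh\phi_j$ to these values by least squares, and apply Lemma \ref{aux:sample}.
\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
Given the output of Lemma \ref{lem:label}, the conclusion of Theorem \ref{thm:param} is reached with probability at least $0.96$.
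\end{lemma}

\begin{proof}
1. \emph{Demodulation.} Put $R_j=P_j-i\wh\phi_j$. We have $|\Re P_j|\le\log(1/w)$. So Lemmas \ref{aux:markov} and \ref{lem:label} give $\sup_X|\partial_uR_j|\le E_1$ for a polynomial $E_1$.

Let $s\in\Omega$ be random with density at most $1$. Average $\wt fe^{-i\wh\phi_j}$ over the segment $s+\tau\sigma_1u'$, $0\le\tau\le1$, with a fresh uniform direction $u'$. The $j$-th term contributes $e^{R_j(s)}$, up to an error $E_1\sigma_1$. The noise contributes at most $\epsilon_z$. The other terms are covered by Lemma \ref{lem:cross}, with $V=r+E_1$. The segment leaves $\Omega$ with probability at most $2d\sigma_1$. By sampling, we can thus estimate $e^{R_j(s)}$ with any prescribed inverse polynomial error $\xi_1$ and failure probability.

Draw fresh uniform pairs $(s_l,u_l)$ for $l\le n_0$, and make these estimates at $s_l$ and at $s_l+\sigma_2u_l$. Here $\sigma_2\le1/E_1$ is small enough that all these points lie in $\Omega$ with probability $0.99$. The principal logarithm of the ratio of the two estimates, divided by $\sigma_2$, equals
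\[
\partial_{u_l}R_j(s_l)+O\big(dr^2E_1\sigma_2+\xi_1/(w\sigma_2)\big).
\]
Choose $\sigma_2$ and then $\xi_1$ small. Fit these derivatives by least squares, and fix the constant term from the estimate at $s_1$. Put $\Gamma=2D^{3/2}/w$. By Lemma \ref{aux:sample} we obtain polynomials $\wh P_j$ such that, modulo $2\pi i\mathbb Z$,
\[
\varrho:=\max_j\|\wh P_j-P_j\|_\infty\le\frac1{8k\Gamma}.
\]

2. \emph{Conditioning.} Let $p_1,\dots,p_k$ be complex polynomials of degree at most $r$ with $\max_j\|p_j\|_\infty=1$. By Lemma \ref{aux:sample}, the diagonal terms of $\|\sum_jp_je^{P_j}\|_2^2$ sum to at least $w^2/D^3$.

For an off-diagonal term, use Lemma \ref{lem:cross} with $\sigma=1/d$ and $s$ uniform on $[-\sigma,1+\sigma]^d$, a cube of volume at most $e^2$. The factor $p_j\overline{p_{j'}}\,e^{\Re P_j+\Re P_{j'}}$ has polynomial variation on segments of $\Omega$, by Lemma \ref{aux:markov}. So each off-diagonal term is at most $M^{O(1)}/\sqrt\Lambda$. Hence $\|\sum_jp_je^{P_j}\|_2^2\ge w^2/(2D^3)$, while $\|\sum_jp_je^{P_j}\|_\infty\le k$.

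Apply Lemma \ref{aux:sample} to this space of functions, with a fresh uniform sample $S$ of polynomial size. With probability $0.99$, for all $p_1,\dots,p_k$,
\[
\max_j\|p_j\|_\infty\le\Gamma\,\Big\|\sum_jp_je^{P_j}\Big\|_S .
\]
Since $|e^{\wh P_j}-e^{P_j}|\le2\varrho$, the same inequality holds with $\wh P_j$ in place of $P_j$ and $2\Gamma$ in place of $\Gamma$.

3. \emph{Gauss--Newton steps.} Choose the $p_j$ to minimize $\|\wt f-\sum_j(1+p_j)e^{\wh P_j}\|_S$, and add $p_j$ to $\wh P_j$. The choice $p_j=P_j-\wh P_j$ has residual at most $\epsilon_z+2k\varrho^2$. Least squares is an orthogonal projection, so the new error is at most
\[
2\Gamma(\epsilon_z+2k\varrho^2)\le2\Gamma\epsilon_z+\varrho/2 .
\]
This is again at most $1/(8k\Gamma)$. After $\lceil\log_2(1/\xi)\rceil$ steps on the same sample, the error is at most $4\Gamma\epsilon_z+\xi$.
\end{proof}

\section{Discussions}

\subsection{Connection with the Goldreich--Levin problem}

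The Goldreich--Levin algorithm \cite{GL} finds the linear phases that correlate with an arbitrary bounded function. The first half of the proof of Theorem \ref{thm:main} gives a real analogue in every degree. For any $y$ with $|y|\le1$ it finds, with high probability, a unimodular $g$ with piecewise polynomial phase such that
\[
\Re\langle y,g\rangle\ge\sup_{P\in\mc P(r,N)}|\langle y,e^{iP}\rangle|-5\theta .
\]
The cost is $\poly(r,\log N,1/\theta)$ for fixed $d$, and the loss in correlation is only additive. Differencing is not needed, because over the reals a polynomial is nearly constant in relative terms on most short windows.

\subsection{Open problems}

Theorem \ref{thm:main} is polynomial only in fixed dimension, and Theorem \ref{thm:param} needs separation. For constant envelopes, it is open whether the guarantee of the first can be had at a cost polynomial in $\binom{d+r}{r}$, $\log N$ and $1/\epsilon$.

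The sharp separation threshold is also open. For univariate quadratic phases, with $N$ and $1/w$ polynomial in $k$, our results place it between $k^{1-o(1)}$ and $k^{O(1)}$.

\begin{thebibliography}{99}\small
\bibitem{ALRS} S. Ar, R. Lipton, R. Rubinfeld and M. Sudan. Reconstructing algebraic functions from mixed data. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{AK} S. Arora and S. Khot. Fitting algebraic curves to noisy data. \emph{J. Comput. Syst. Sci.} 67, 2003.
\bibitem{ADGG} S. Arunachalam, A. Dutt, S. Grewal and A. Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771.
\bibitem{BSG} S. Barbarossa, A. Scaglione and G. Giannakis. Product high-order ambiguity function for multicomponent polynomial-phase signal modeling. \emph{IEEE Trans. Signal Process.} 46, 1998.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
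\bibitem{BC} P. Brady and T. Creighton. Searching for periodic sources with LIGO. II. Hierarchical searches. \emph{Phys. Rev. D} 61, 2000.
\bibitem{CCSW} D. Cai, X. Chen, X. Shao and Y. Wang. Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385.
\bibitem{CCH} E. Cand\`es, P. Charlton and H. Helgason. Detecting highly oscillatory signals by chirplet path pursuit. \emph{Appl. Comput. Harmon. Anal.} 24, 2008.
\bibitem{CKPS} X. Chen, D. Kane, E. Price and Z. Song. Fourier-sparse interpolation without a frequency gap. FOCS 2016.
\bibitem{CW} Z. Chen and H.-T. Wu. Disentangling modes with crossover instantaneous frequencies by synchrosqueezed chirplet transforms, from theory to application. arXiv:2112.01857.
\bibitem{CDL} A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.
\bibitem{DLW} I. Daubechies, J. Lu and H.-T. Wu. Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
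\bibitem{DLL} H. Do, N. Lee and A. Lozano. Multidimensional polynomial phase estimation. arXiv:2411.06885.
\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.
\bibitem{GL} O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. STOC 1989.
\bibitem{HK} Q. Huang and S. Kakade. Super-resolution off the grid. NIPS 2015; arXiv:1509.07943.
\bibitem{JLS} Y. Jin, D. Liu and Z. Song. Super-resolution and robust sparse continuous Fourier transform in any constant dimension: nearly linear time and sample complexity. arXiv:2005.06156.
\bibitem{KKLZ} A. Kalavasis, P. Kothari, S. Li and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
\bibitem{KP} I. Keller and G. Plonka. Modifications of Prony's method for the recovery and sparse approximation of generalized exponential sums. arXiv:2001.03651.
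\bibitem{KLT} D. Kim, A. Li and J. Tidor. Cubic Goldreich--Levin. arXiv:2207.13281.
\bibitem{Moitra} A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. STOC 2015.
\bibitem{Sudan} M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. \emph{J. Complexity} 13, 1997.
\bibitem{TW} M. Tulsiani and J. Wolf. Quadratic Goldreich--Levin theorems. \emph{SIAM J. Comput.} 43, 2014.
\end{thebibliography}

\appendix
\section{Auxiliary lemmas}

\begin{lemma}[Nets]\label{aux:net}
Let $\mc H$ be an $m$-dimensional space of real polynomials, let $W\subseteq\Omega$ be measurable, and let $\gamma,\delta\in(0,\frac12)$. Draw at least $C\gamma^{-1}(m\log(1/\gamma)+\log(1/\delta))$ uniform points of $\Omega$. With probability at least $1-\delta$, every $H\in\mc H$ that is nonnegative at all sample points in $W$ satisfies $\vol(W\cap\{H<0\})\le\gamma$.
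\end{lemma}

\begin{proof}
The sets $W\cap\{H<0\}$ have VC dimension at most $m$. The claim is the $\epsilon$-net theorem \cite{BEHW} for this family.
\end{proof}

\begin{lemma}[Markov's inequality for polynomials]\label{aux:markov}
A complex polynomial of degree at most $r$ satisfies $\sup|p'|\le2r^2\sup|p|/\lambda$ on any interval of length $\lambda$. Consequently:
\begin{enumerate}
\item[(a)] $\|\partial_up\|_\infty\le2dr^2\|p\|_\infty$ on $\Omega$, for $u\in[-1,1]^d$.
\item[(b)] If a univariate $p$ has $|p|\le1$ at $m\ge4r^2$ consecutive equally spaced nodes, then $|p|\le2$ at all points within one spacing of these nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality is classical, and (a) applies it in each coordinate. In (b), the supremum $\mu$ over the enlarged interval satisfies $\mu\le1+2r^2\mu/(m+1)\le1+\mu/2$.
\end{proof}

\begin{lemma}[Sampling]\label{aux:sample}
Let $\mc V$ be an $m$-dimensional space of functions on a probability space, with $\|g\|_\infty\le\Gamma_0\|g\|_2$ for all $g\in\mc V$. Let $S$ consist of at least $C\Gamma_0^2\log(2m)$ independent samples, and let $\|g\|_S$ be the root mean square on $S$. With probability at least $0.99$, $\|g\|_S^2\ge\frac12\|g\|_2^2$ for all $g\in\mc V$.

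For polynomials $p$ of total degree at most $r$ on $\Omega$ one may take $\Gamma_0=D^{3/2}$. For their directional derivatives $\partial_up(s)$ on $X$ one may take $\Gamma_0=2D^2$.
\end{lemma}

\begin{proof}
The first part is the matrix Chernoff bound, as in \cite{CDL}. An orthonormal product of Legendre polynomials of degrees $m_\alpha$ has supremum $\prod_\alpha\sqrt{2m_\alpha+1}\le\prod_\alpha(m_\alpha+1)\le D$. There are $D$ such products, which gives $\Gamma_0=D^{3/2}$. Finally,
\[
\sup_X|\partial_up|\le D^{3/2}\sum_\alpha\|\partial_\alpha p\|_2\le D^{3/2}\sqrt{3d}\,\|\partial_up\|_{L^2(X)},
\]
and $d\le D$.
\end{proof}

\begin{lemma}[van der Corput]\label{aux:vdc}
Let $\psi$ be a real polynomial of degree at most $m$, where $m\ge1$. Let $b$ satisfy $|b|\le1$ and have total variation at most $V$ on an interval $I$. For every $\lambda>0$,
\[
\Big|\int_Ibe^{i\psi}\Big|\le\big|\{\tau\in I:|\psi'(\tau)|<\lambda\}\big|+C(m+V)/\lambda .
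\]
\end{lemma}

\begin{proof}
The set where $|\psi'|\ge\lambda$ splits into $O(m)$ intervals on which $\psi'$ is monotone. Integrate by parts on each of them.
\end{proof}

\end{document}
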